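\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}(\mathbb{T}^d)}
\newcommand{\Gap}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
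\newtheorem{Definition}[Theorem]{Definition}
\newtheorem*{Assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\title{A Sharp Threshold between Mean-Field Games and McKean-Vlasov Control for Discounted Games\\ with Quadratic Cost on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ competing agents on the torus over an infinite time horizon, with discount rate $\beta=\beta_N\le1$. Each agent controls the drift of her own Brownian motion at quadratic cost and receives a running gain which is a continuous function of her position and of the empirical measure. Strategies are bounded and may depend on the past positions of all agents. We prove that the behaviour of Nash equilibria as $N\to\infty$ changes at $\beta\log N=\kappa^*$, where $\kappa^*$ is the difference between the ergodic value of the McKean-Vlasov control problem and an explicit principal eigenvalue. If $\liminf\beta\log N>\kappa^*$, all Nash equilibria are asymptotically mean-field game equilibria, in the sense that an additional agent without influence on the population cannot improve on its average normalized gain. If $\limsup\beta\log N<\kappa^*$, this property fails, and there are exact subgame perfect equilibria in which every agent asymptotically obtains the normalized value of the discounted McKean-Vlasov control problem. No convexity or monotonicity in the measure is assumed. The critical case is not treated.
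\end{abstract}

\section{Introduction}

We ask which mean-field model describes a large population of competing agents when the time horizon is infinite and the agents are patient. The position of agent $i\in\{1,\dots,N\}$ belongs to the torus $\T$ and follows the equation
\[ dX^i_t=\alpha^i_t\,dt+dB^i_t, \]
where $B^1,\dots,B^N$ are independent Brownian motions. She observes the past positions of all agents, but not their controls, and chooses $\alpha^i$ so as to maximize
\[ J^i(\alpha)=\E\bigg[\int_0^{+\infty}e^{-\beta t}\Big(f(X^i_t,\mu^N_t)-\frac12|\alpha^i_t|^2\Big)dt\bigg],\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}. \]

The usual answer is that competition leads to a mean-field game \cite{LasryLions,HMC}, whereas cooperation leads to the optimal control of a McKean-Vlasov equation \cite{Lacker17}. This distinction is also the motivation given by Rud\`a \cite{Ruda}, who developed the theory of the second model with infinite time horizon and discounted gain. She proved that its value is a function $v_\beta$ of the initial law alone and characterized it by an elliptic equation on the Wasserstein space. The limit $\beta\to0$ was then studied in \cite{FuhrmanRuda} under dissipativity assumptions; see also \cite{CardaliaguetMasoero} for the ergodic problem on the torus and \cite{CardaliaguetPorretta} for monotone games.

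On a fixed finite horizon, the competitive half of this answer is a theorem, even when the agents observe each other. It was proved by Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL} for monotone data. Lacker \cite{Lacker20} showed, without monotonicity, that all limits of closed-loop Nash equilibria are weak mean-field equilibria; see also \cite{LackerLeFlem}. For the ergodic criterion, convergence holds when each agent only observes her own state \cite{LasryLions,Feleqi}, and we refer to \cite{ErgodicConvergence} for a recent study of the convergence problem. However, Cardaliaguet and Rainer \cite{CardaliaguetRainer} exhibited an ergodic game, played with memory, which has a single mean-field equilibrium and a large set of limits of Nash equilibrium payoffs. The discounted game lies between these two situations, and the results above do not say where one gives way to the other.

The same tension is classical for repeated games. With a fixed number of patient players, cooperation can be sustained in spite of imperfect monitoring. This is the folk theorem of Fudenberg, Levine and Maskin \cite{FLM}, extended to stochastic games in \cite{FudenbergYamamoto,HSTV}. With a fixed discount factor and many players, noise tends to make every equilibrium myopic \cite{Green,FLP}. Sugaya and Wolitzky \cite{SugayaWolitzky} studied joint limits for repeated games in discrete time. A condition of the type $(1-\delta)\log N\to0$, where $\delta$ is the discount factor, appears in their work as a sufficient condition for a folk theorem.

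\textbf{Our contribution:} For the model above, with any continuous $f$, bounded path-dependent strategies and $\beta\le1$, we locate the transition, including the constant. Write $\II(m)=\frac12\int|\nabla\sqrt m|^2$ and set
\[ \lambda^+=\sup_m\Big\{\int f(x,m)\,m(dx)-\II(m)\Big\},\qquad \lambda^-=\sup_m\Big\{\int\min_\mu f(x,\mu)\,m(dx)-\II(m)\Big\}. \]
The first number is the limit of $\beta v_\beta$ as $\beta\to0$. The second is the long-run gain which one agent can secure against a hostile population. Theorem \ref{ThmMain} states that the critical size of the population is
\[ N\approx\exp\Big(\frac{\lambda^+-\lambda^-}{\beta}\Big). \]
If $\liminf\beta\log N>\lambda^+-\lambda^-$, every sequence of Nash equilibria asymptotically satisfies the optimality condition of a mean-field game. If $\limsup\beta\log N<\lambda^+-\lambda^-$, some sequences do not, and competing agents can attain the McKean-Vlasov optimum in exact subgame perfect equilibria. For instance, if $\lambda^+>\lambda^-$, this happens whenever $\beta$ is a negative power of $N$. When $f$ is Lipschitz and monotone, the limit of the best equilibrium gain drops at the threshold from the value of the control problem directly to the value of the mean-field game (Corollary \ref{CorMonotone}).

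The constant has a simple interpretation. The quadratic cost is a relative entropy, so the loss caused by a deviation from an equilibrium is measured by its log-likelihood ratio. Among $N$ agents, a behaviour with log-likelihood ratio below $\log N$ is displayed by someone by chance, and the population cannot react to it. On the other hand, the difference between the average value and the value of any one agent is at most $(\lambda^+-\lambda^-)/\beta$, to leading order.

Above the threshold, we start from Lacker's idea \cite{Lacker20} of averaging the Girsanov densities of $N$ individual deviations. We combine it with an exponential average of the continuation values, which allows the argument to be restarted at every time step. Below the threshold, we use the method of promised values of Abreu, Pearce and Stacchetti \cite{APS}, in the forward form used by Sannikov \cite{Sannikov} in continuous time. Transfers tangent to the boundary of the set of promises come from \cite{FLM}, and the use of blocks from \cite{FudenbergYamamoto,HSTV}. The new element is an invariant set of promises for which all estimates are uniform in $N$ up to the critical size.

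Section \ref{SecSetting} describes the game and states the main result. Section \ref{SecValues} contains the properties of continuation values used on both sides of the threshold. The two sides are treated in Sections \ref{SecAbove} and \ref{SecBelow}, and monotone gains in Section \ref{SecMonotone}. Some technical proofs are collected in Appendix \ref{Appendix}.

\section{The game and the McKean-Vlasov control problem}\label{SecSetting}

\subsection{Notation and assumptions}

Functions on $\T=\R^d/\mathbb{Z}^d$ are identified with periodic functions on $\R^d$, and $\|\cdot\|$ is the supremum norm. The set $\PP$ of probability measures is compact for the Wasserstein distance $W_2$. We write $\la g,\mu\ra=\int g\,d\mu$. The heat kernel of $\frac12\Delta$ on $\T$ is $p_t$, and $P_tg=p_t*g$. For $x\in(\R^d)^N$, we denote by $\mu_x\in\PP$ the empirical measure of $x_1,\dots,x_N$ and by $\nabla_i,\Delta_i$ derivatives in $x_i$.

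\begin{Assumptions}[$\boldsymbol{H_f}$]
The function $f:\T\times\PP\to\R$ is continuous.
\end{Assumptions}

This assumption is in force throughout. Let $\mathcal D$ be the set of smooth positive probability densities on $\T$. For $m=e^{2\varphi}\in\mathcal D$ and a bounded Borel function $V$, define
\[ \II(m):=\frac12\int|\nabla\sqrt m|^2=\frac12\int|\nabla\varphi|^2m,\qquad \Lambda(V):=\sup_{m\in\mathcal D}\{\la V,m\ra-\II(m)\}. \]
Then $\Lambda(V)$ is the principal eigenvalue of $\frac12\Delta+V$. If $V$ is smooth, the logarithm $\psi_V$ of a positive eigenfunction is smooth and solves
\begin{equation}\label{Eigen}
\tfrac12\Delta\psi_V+\tfrac12|\nabla\psi_V|^2+V=\Lambda(V).
\end{equation}
With $f^-(x):=\min_\mu f(x,\mu)$, which is a continuous function, we set
\begin{equation}\label{Constants}
\lambda^+:=\sup_{m\in\mathcal D}\{\la f(\cdot,m),m\ra-\II(m)\},\qquad\lambda^-:=\Lambda(f^-),\qquad\kappa^*:=\lambda^+-\lambda^-.
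\end{equation}
Notice that $-\|f\|\le\lambda^-\le\lambda^+\le\|f\|$.

\subsection{Dynamics and Nash equilibria}

Let $X=(X^1,\dots,X^N)$ be the canonical process on $\Omega=\mathcal C([0,+\infty);(\R^d)^N)$ and $(\FF_t)$ its natural filtration. A \emph{strategy} is a bounded progressively measurable map $[0,+\infty)\times\Omega\to\R^d$. The bound is arbitrary and may depend on the strategy, on $N$ and on $\beta$. A \emph{profile} is an $N$-tuple $\alpha$ of strategies.

Fix an initial position $x\in(\R^d)^N$. By Girsanov's theorem, there is a unique law $\Prob^\alpha$ on $\Omega$ under which the processes $B^i_t=X^i_t-x_i-\int_0^t\alpha^i_sds$ are independent standard Brownian motions for $(\FF_t)$. These laws are equivalent on each $\FF_t$. Processes which are only defined almost surely will be replaced by progressively measurable versions. We write $\mu^N_t=\mu_{X_t}$, $f^i_t=f(X^i_t,\mu^N_t)$ and
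\[ J^i(\alpha):=\E^\alpha\bigg[\int_0^{+\infty}e^{-\beta t}\Big(f^i_t-\frac12|\alpha^i_t|^2\Big)dt\bigg]. \]
We call $\beta J^i$ the \emph{normalized gain}. The profile obtained by replacing $\alpha^i$ with $\gamma$ is denoted by $(\gamma,\alpha^{-i})$.

\begin{Definition}
A profile $\alpha$ is a Nash equilibrium if $J^i(\gamma,\alpha^{-i})\le J^i(\alpha)$ for every $i$ and every strategy $\gamma$. It is subgame perfect if, for every $t\ge0$ and every continuous path $\omega$ on $[0,t]$ starting from $x$, the continuation of $\alpha$ after the history $\omega$ is a Nash equilibrium for the initial position $\omega(t)$.
\end{Definition}

\subsection{The two mean-field descriptions}

The cooperative description is the discounted McKean-Vlasov control problem
\begin{equation}\label{MKV}
v_\beta(\mu):=\sup_a\E\bigg[\int_0^{+\infty}e^{-\beta t}\Big(f(\bar X_t,\Prob_{\bar X_t})-\frac12|a_t|^2\Big)dt\bigg],\qquad d\bar X_t=a_t\,dt+d\bar B_t.
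\end{equation}
Here $\Prob_{\bar X_t}$ is the law of $\bar X_t$ on $\T$, $\Prob_{\bar X_0}=\mu$, and $a$ ranges over the bounded predictable processes on a filtered space carrying $\bar X_0$ and the Brownian motion $\bar B$. This is the problem of \cite{Ruda}, with periodic data and with action space $\R^d$. The choice of the filtered space plays no role below.

The competitive description requires the behaviour of the population to be optimal for an agent who takes the flow of measures as given. We measure the failure of this condition by introducing an \emph{outsider}. Enlarge $(\Omega,\Prob^\alpha)$ by a random variable $\tilde X_0$ with law $\mu^N_0$ and a Brownian motion $\tilde B$, such that $X$, $\tilde X_0$ and $\tilde B$ are independent. For a bounded process $\gamma$, progressively measurable for the filtration generated by all three, let $\tilde X_t=\tilde X_0+\int_0^t\gamma_sds+\tilde B_t$. The outsider observes the population, which does not react to her.

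\begin{Definition}
The value of the outsider and the exploitability of a profile $\alpha$ are
\begin{align*}
O(\alpha)&:=\sup_\gamma\E\bigg[\int_0^{+\infty}e^{-\beta t}\Big(f(\tilde X_t,\mu^N_t)-\frac12|\gamma_t|^2\Big)dt\bigg],\\
\Gap_N(\alpha)&:=\beta O(\alpha)-\frac1N\sum_{i=1}^N\beta J^i(\alpha).
\end{align*}
A sequence of profiles $\alpha^N$ has the mean-field game property if $\limsup_N\Gap_N(\alpha^N)\le0$.
\end{Definition}

We can now state the main result.

\begin{Theorem}[Sharp threshold]\label{ThmMain}
Assume $(H_f)$. For each $N$, fix a discount rate $\beta_N\in(0,1]$ and an arbitrary initial position.
\begin{enumerate}
\item[(i)] If $\liminf_N\beta_N\log N>\kappa^*$, every sequence of Nash equilibria has the mean-field game property.
\item[(ii)] If $\limsup_N\beta_N\log N<\kappa^*$, there are subgame perfect equilibria $\alpha^N$, defined for large $N$, such that
\[ \max_{i\le N}\,\beta_N\big|J^i(\alpha^N)-v_{\beta_N}(\mu^N_0)\big|\longrightarrow0. \]
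There are also subgame perfect equilibria $\check\alpha^N$ with $\liminf_N\Gap_N(\check\alpha^N)>0$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Part (i) concerns all Nash equilibria, including the Markovian ones given by regular solutions of the Nash system, for which we refer to \cite{BensoussanFrehse}. The equilibria in part (ii) use memory, and we make no claim about Markovian equilibria in that regime. \qed
\end{Remark}

\section{Continuation values}\label{SecValues}

The first lemma is the usual description of equilibria by backward equations, see e.g.\ \cite{HLP,Sannikov}.

\begin{Lemma}\label{LemmaBSDE}
A profile $\alpha$ is a Nash equilibrium if and only if there are bounded continuous adapted processes $Y^i$ and locally square-integrable progressive processes $Z^{ij}$ such that, for every $i$,
\begin{equation}\label{BSDE}
dY^i_t=\Big(\beta Y^i_t-f^i_t+\frac12|\alpha^i_t|^2\Big)dt+\sum_jZ^{ij}_t\cdot(dX^j_t-\alpha^j_tdt),\qquad Z^{ii}=\alpha^i.
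\end{equation}
In this case $Y^i_0=J^i(\alpha)$. Moreover, for every strategy $\gamma$ and every bounded stopping time $\tau\ge t$,
\begin{align}\label{Deviation}
Y^i_t=\E^{(\gamma,\alpha^{-i})}\bigg[&\int_t^\tau e^{-\beta(s-t)}\Big(f^i_s-\frac12|\gamma_s|^2+\frac12|\gamma_s-\alpha^i_s|^2\Big)ds\nonumber\\
&+e^{-\beta(\tau-t)}Y^i_\tau\,\bigg|\,\FF_t\bigg].
\end{align}
The same identity holds for $\tau=+\infty$, without the last term.
\end{Lemma}

\begin{proof}
Suppose that the differential equation in \eqref{BSDE} holds. Under $\Prob^{(\gamma,\alpha^{-i})}$, the drift of $e^{-\beta t}Y^i_t$ is
\begin{equation}\label{DriftY}
-e^{-\beta t}\Big(f^i_t-\frac12|\gamma_t|^2+\frac12|\gamma_t-Z^{ii}_t|^2-\frac12|\alpha^i_t-Z^{ii}_t|^2\Big).
\end{equation}
Whenever this drift is bounded, the local martingale part is bounded on bounded time intervals and is a martingale. If $Z^{ii}=\alpha^i$, we obtain \eqref{Deviation}. Letting $\tau\to+\infty$ gives $J^i(\gamma,\alpha^{-i})\le Y^i_0=J^i(\alpha)$.

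Conversely, let $\alpha$ be a Nash equilibrium and define
\begin{equation}\label{DefY}
Y^i_t:=\E^\alpha\bigg[\int_t^{+\infty}e^{-\beta(s-t)}\Big(f^i_s-\frac12|\alpha^i_s|^2\Big)ds\,\bigg|\,\FF_t\bigg].
\end{equation}
The martingale representation property, which is preserved by Girsanov transformations, gives the differential equation in \eqref{BSDE}. Let $\gamma=Z^{ii}$ where $|Z^{ii}|\le n$, and $\gamma=\alpha^i$ elsewhere. Then \eqref{DriftY} is bounded, and
\[ 0\ge J^i(\gamma,\alpha^{-i})-Y^i_0=\frac12\E^{(\gamma,\alpha^{-i})}\int_0^{+\infty}e^{-\beta t}|\alpha^i_t-Z^{ii}_t|^2\mathbf 1_{\{|Z^{ii}_t|\le n\}}dt. \]
Since $n$ is arbitrary, $Z^{ii}=\alpha^i$ almost everywhere.
\end{proof}

We will repeatedly use the following consequence of It\^o's formula. If $U$ is a bounded It\^o process with bounded drift $b$, then
\begin{equation}\label{Telescope}
\bigg|\E\bigg[\int_t^{+\infty}e^{-\beta(s-t)}b_s\,ds\,\bigg|\,\FF_t\bigg]\bigg|\le2\|U\|.
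\end{equation}

\begin{Proposition}\label{PropBounds}
For every $\eps>0$ there is $C_\eps$ such that, for all $N$, all $\beta>0$ and every Nash equilibrium, almost surely for all $t$ and $i$,
\[ |Y^i_t|\le\frac{\|f\|}\beta,\qquad Y^i_t\ge\frac{\lambda^--\eps}\beta-C_\eps,\qquad\frac1N\sum_jY^j_t\le\frac{\lambda^++\eps+C_\eps/N}\beta+C_\eps. \]
Moreover, $\beta v_\beta\to\lambda^+$ uniformly on $\PP$ as $\beta\to0$.
\end{Proposition}

\begin{proof}
The first bound follows from \eqref{DefY} and from \eqref{Deviation} with $\gamma=0$.

For the second, choose a smooth $V$ with $f^--\eps\le V\le f^-$ and let $\gamma=\nabla\psi_V(X^i)$. By \eqref{Eigen}, under this deviation $\psi_V(X^i)$ has drift $b=\Lambda(V)-V(X^i)+\frac12|\gamma|^2$. Hence $f^i-\frac12|\gamma|^2\ge\lambda^--\eps-b$, and we apply \eqref{Deviation} and \eqref{Telescope}.

For the third, fix $s>0$ so small that $\mu\mapsto\la f(\cdot,\mu),\mu\ra$ changes by at most $\eps$ when $\mu$ is replaced by $m=p_s*\mu$. Put
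\[ U(\mu):=\frac12\int m\log m,\qquad g:=\frac12\,p_s*\nabla\log m. \]
The density $m$ lies between two positive constants, so $U$ is bounded. Jensen's inequality gives $\la|g|^2,\mu\ra\le2\II(m)$. For $\mu=\mu_x$, direct differentiation yields
\[ \nabla_iU(\mu_x)=\frac1Ng(x_i),\qquad\frac12\sum_i\Delta_iU(\mu_x)=\frac14\int\Delta m\,\log m+O(N^{-1})=-2\II(m)+O(N^{-1}). \]
Since $\alpha^i\cdot g\le\frac12|\alpha^i|^2+\frac12|g|^2$, the drift $b$ of $U(\mu^N_t)$ under $\Prob^\alpha$ satisfies
\[ \frac1N\sum_i\Big(f^i-\frac12|\alpha^i|^2\Big)+b\le\la f(\cdot,\mu^N),\mu^N\ra-\II(p_s*\mu^N)+\frac{C_\eps}N\le\lambda^++\eps+\frac{C_\eps}N. \]
The bound follows from \eqref{DefY} and \eqref{Telescope}.

For the dynamics \eqref{MKV} we have in the same way $\frac d{dt}U(\Prob_{\bar X_t})=\E[a_t\cdot g(\bar X_t)]-2\II(m)$, with $m=p_s*\Prob_{\bar X_t}$. Therefore $\beta v_\beta\le\lambda^++\eps+\beta C_\eps$. Finally, let $m=e^{2\varphi}\in\mathcal D$. Under the feedback $\nabla\varphi$, the law of the state converges to $m$ exponentially fast, uniformly in the initial law. Thus $\liminf_{\beta\to0}\inf_\mu\beta v_\beta(\mu)\ge\la f(\cdot,m),m\ra-\II(m)$.
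\end{proof}

\section{The mean-field game property above the threshold}\label{SecAbove}

In this section we prove Theorem \ref{ThmMain}(i). We omit the index $N$ from $\beta$ and $\alpha$. Choose $\kappa_1>\kappa^*$ and $c\in(0,\frac12)$ such that $\kappa_1/\beta\le(1-2c)\log N$ for large $N$. In particular $1/\beta=O(\log N)$. By Proposition \ref{PropBounds}, for large $N$ there are deterministic numbers $\underline Y,\overline Y$ such that
\begin{equation}\label{Spread}
Y^i_t\ge\underline Y,\qquad\frac1N\sum_jY^j_t\le\overline Y,\qquad\overline Y-\underline Y\le(1-2c)\log N+C,
\end{equation}
with $C$ independent of $N$.

\subsection{The value of the outsider}

Fix $\eps>0$. Let $\tilde f(\cdot,\mu)=P_sf(\cdot,\mu)$, with $s>0$ so small that $\|\tilde f-f\|\le\eps$. Let $L\ge1$ bound the gradient and the Hessian of $\tilde f$ in $x$. Fix a time step $h\le(2L)^{-1/2}$ and set
\[ t_k:=kh,\qquad q:=e^{-\beta h},\qquad V_k(x):=\int_{t_k}^{t_{k+1}}e^{-\beta(t-t_k)}\tilde f(x,\mu^N_t)\,dt. \]
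Notice that $h/(1-q)\le2/\beta$. In the rest of the section, constants $C$ may depend on $\eps$ but not on $h$ or $N$, while constants $C_h$ may also depend on $h$.

Let $\HH_tg:=\log P_te^g$. The function $u(t,\cdot)=\HH_{h-t}g$ solves $\partial_tu+\frac12\Delta u+\frac12|\nabla u|^2=0$.

\begin{Lemma}\label{LemmaChi}
There are $\FF_{t_k}$-measurable random functions $\chi_k,\psi_k$ on $\T$, bounded by $\|f\|/\beta$, such that
\begin{equation}\label{Recursion}
\chi_k=\E^\alpha[V_k+q\psi_{k+1}\mid\FF_{t_k}],\qquad\psi_k=\HH_h\chi_k.
\end{equation}
They satisfy $|\nabla\HH_t\chi_k|\le C$ for all $t\ge0$, and their derivatives of orders $1,\dots,d+2$ are bounded by $C_h$.
\end{Lemma}

\begin{proof}
The map $\HH_h$ is nonexpansive for the supremum norm and $\|V_k\|\le(1-q)\|f\|/\beta$. Hence \eqref{Recursion} defines a contraction on bounded adapted sequences in $\mathcal C(\T)$, whose fixed point is bounded by $\|f\|/\beta$.

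Call $g$ $b$-semiconvex if $g_b:=g+\frac b2|\cdot|^2$ is convex on $\R^d$. Completing the square gives
\[ P_te^g(x)=\text{const}\cdot e^{-\frac{b|x|^2}{2(1+bt)}}\,\E\exp g_b\Big(\frac x{1+bt}+Z\Big), \]
where $Z$ is a centred Gaussian vector. The expectation is log-convex in $x$, so $\HH_tg$ is $\frac b{1+bt}$-semiconvex. For $b=\sqrt{2L}$ we have $hL+\frac b{1+bh}\le b$. The contraction therefore preserves $b$-semiconvex sequences, and each $\HH_t\chi_k$ is $b$-semiconvex. A periodic $b$-semiconvex function is $b\sqrt d$-Lipschitz.

Finally, every derivative of $p_h$ is bounded by a multiple of $p_h$. Hence each derivative of $\HH_hg$ of positive order is bounded independently of $g$. By \eqref{Recursion}, the same holds for $\chi_k$.
\end{proof}

\begin{Lemma}\label{LemmaOutsider}
It holds that $\beta O(\alpha)\le\beta\la\psi_0,\mu^N_0\ra+2\eps+C\sqrt h$.
\end{Lemma}

\begin{proof}
By comparison with $\gamma=0$, we only need to consider controls such that $\beta\E\int_0^{+\infty}e^{-\beta t}|\gamma_t|^2dt\le4\|f\|$. For $t\in[t_k,t_{k+1}]$ we have $\E|\tilde X_t-\tilde X_{t_k}|\le\sqrt{dh}+\E\int_{t_k}^{t_{k+1}}|\gamma_s|ds$. The gain of such a control is thus at most
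\begin{equation}\label{OutsiderSum}
\sum_{k\ge0}q^k\,\E\bigg[V_k(\tilde X_{t_k})-\frac q2\int_{t_k}^{t_{k+1}}|\gamma_t|^2dt\bigg]+\frac{2\eps+C\sqrt h}\beta.
\end{equation}
Given the whole path of $X$, the function $\chi_{k+1}$ is deterministic and $\tilde B$ is still a Brownian motion. It\^o's formula for $\HH_{t_{k+1}-t}\chi_{k+1}(\tilde X_t)$ then gives
\[ \E\bigg[\chi_{k+1}(\tilde X_{t_{k+1}})-\frac12\int_{t_k}^{t_{k+1}}|\gamma_t|^2dt\bigg]\le\E[\psi_{k+1}(\tilde X_{t_k})]. \]
Moreover, $\tilde X_{t_k}$ is measurable with respect to $\FF_{t_k}\vee\sigma(\tilde X_0,\tilde B)$, so that $\E[(V_k+q\psi_{k+1})(\tilde X_{t_k})]=\E[\chi_k(\tilde X_{t_k})]$. The $k$-th expectation in \eqref{OutsiderSum} is therefore at most $\E[\chi_k(\tilde X_{t_k})]-q\E[\chi_{k+1}(\tilde X_{t_{k+1}})]$, and the sum is at most $\la\chi_0,\mu^N_0\ra$. To conclude, notice that $\chi_0\le P_h\chi_0+C\sqrt h\le\psi_0+C\sqrt h$ and $\beta\le1$.
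\end{proof}

\subsection{An exponential average of the continuation values}

We compare the agents with the outsider through the quantities
\[ D^i_k:=Y^i_{t_k}-\psi_k(X^i_{t_k}),\qquad A_k:=-\log\Big(\frac1N\sum_ie^{-D^i_k}\Big). \]
We have $|A_k|\le2\|f\|/\beta$. By Jensen's inequality and \eqref{Spread},
\begin{equation}\label{Jensen}
A_k\le\frac1N\sum_iD^i_k\le\overline Y-\min\psi_k.
\end{equation}

\begin{Proposition}\label{PropOneStep}
For $N$ large, depending on $\eps$ and $h$, and for all $k\ge0$,
\[ A_k\ge q\,\E^\alpha[A_{k+1}\mid\FF_{t_k}]-h(\eps+C\sqrt h)-C_h\beta^{-1}N^{-c/2}. \]
\end{Proposition}

\begin{proof}
We write the proof for $k=0$. For general $k$, the deviations start at $t_k$ and all expectations are conditional on $\FF_{t_k}$. We use freely that $\chi_k$ and $\psi_k$ have oscillation at most $C$.

\textbf{1)} \emph{The deviations.} Define the probability vectors $w_i:=e^{A_0-D^i_0}/N$ and $w'_i:=e^{A_1-D^i_1}/N$. By \eqref{Spread} and \eqref{Jensen}, $w_i\le CN^{-2c}<N^{-c}$. Let $u(t,\cdot)=\HH_{h-t}\chi_0$, $\gamma^i_t=\nabla u(t,X^i_t)$ and
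\[ \zeta^i_t:=w_i\exp\bigg(\int_0^t(\gamma^i_s-\alpha^i_s)\cdot dB^i_s-\frac12\int_0^t|\gamma^i_s-\alpha^i_s|^2ds\bigg). \]
Set $\tau_i:=h\wedge\inf\{t:\zeta^i_t\ge N^{-c}\}$ and $\pi_i:=\zeta^i_{\tau_i}$. Let $\E^i$ be the expectation when agent $i$ alone deviates, using $\gamma^i$ until $\tau_i$. On $\FF_h$, the corresponding law has density $\pi_i/w_i$ with respect to $\Prob^\alpha$. Moreover,
\begin{align*}
\E^i\Big[\log\frac{\pi_i}{w_i}\Big]&=\frac12\E^i\int_0^{\tau_i}|\gamma^i_t-\alpha^i_t|^2dt,\\
\psi_0(X^i_0)&=\E^i\bigg[u(\tau_i,X^i_{\tau_i})-\frac12\int_0^{\tau_i}|\gamma^i_t|^2dt\bigg].
\end{align*}
We insert these identities in \eqref{Deviation} and use $q\le e^{-\beta t}\le1$. This gives $D^i_0+q\log(Nw_i)\le\text{or}\ge$-type information in the direction
\[ D^i_0+q\log(Nw_i)\ge\E^i[\Gamma_i], \]
where
\[ \Gamma_i:=\int_0^{\tau_i}e^{-\beta t}f^i_t\,dt-u(\tau_i,X^i_{\tau_i})+e^{-\beta\tau_i}Y^i_{\tau_i}+q\log(N\pi_i). \]
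Now $A_0=\sum_iw_i(D^i_0+\log(Nw_i))$ and $\sum_iw_i\log(Nw_i)\ge0$. Hence
\begin{equation}\label{StepOne}
A_0\ge\E^\alpha\sum_i\pi_i\Gamma_i.
\end{equation}

\textbf{2)} \emph{Lower bounds for $\Gamma_i$.} Introduce the random function
\[ \Xi:=V_0+q\psi_1-\chi_0+q(A_1+1). \]
By \eqref{Recursion}, $\E^\alpha[\Xi(x)]=q\E^\alpha[A_1]+q$ for every $x$. By Lemma \ref{LemmaChi}, the Sobolev norm $\|\Xi\|_{H^d}$ is at most $C_h/\beta$.

Suppose that $\tau_i=h$, and let $e_i:=\int_0^he^{-\beta t}f^i_tdt-V_0(X^i_h)$. Then $\Gamma_i=e_i+\Xi(X^i_h)+q\log(\pi_i/w'_i)-q$. The inequality $\pi\log(\pi/w')\ge\pi-w'$ yields
\begin{equation}\label{Unstopped}
\pi_i\Gamma_i\ge\pi_i\,\Xi(X^i_h)-qw'_i-\pi_i|e_i|.
\end{equation}

Suppose instead that $\tau_i<h$, so that $\log(N\pi_i)=(1-c)\log N$. We have $u\le\max\chi_0$ and $e^{-\beta\tau_i}Y^i_{\tau_i}\ge q\underline Y-h\|f\|$. Together with \eqref{Jensen}, this gives
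\[ \Gamma_i\ge q\underline Y+q(1-c)\log N-\max\chi_0-C,\qquad\max\Xi\le q\overline Y-\max\chi_0+C. \]
By \eqref{Spread}, for large $N$,
\begin{equation}\label{Stopped}
\Gamma_i\ge\max\Xi+qc\log N-C\ge\max\Xi.
\end{equation}

Let $Q_t(x,\cdot)$ be the law at time $h$ of the diffusion with drift $\nabla u$ started from $x$ at time $t$, and define the random measure $\nu:=\sum_i\pi_iQ_{\tau_i}(X^i_{\tau_i},\cdot)$. Summing \eqref{Unstopped} and \eqref{Stopped} over the agents, we obtain
\begin{equation}\label{StepTwo}
\sum_i\pi_i\Gamma_i\ge\la\Xi,\nu\ra-q-\sum_i\pi_i|e_i|\mathbf 1_{\{\tau_i=h\}}.
\end{equation}
Since $|e_i|\le h\eps+L\int_0^h|X^i_t-X^i_h|dt$ and $|\gamma^i|\le C$, the last sum has expectation
\begin{equation}\label{Errors}
\sum_iw_i\,\E^i\big[|e_i|\mathbf 1_{\{\tau_i=h\}}\big]\le h(\eps+C\sqrt h).
\end{equation}

\textbf{3)} \emph{The measure $\nu$ is almost deterministic.} Let $\bar\nu:=\sum_iw_iQ_0(X^i_0,\cdot)$, a deterministic probability measure. Let $g$ be smooth, possibly complex valued, with $|g|\le1$. By It\^o's formula, under $\Prob^\alpha$ the process $\zeta^i_t\,Q_tg(X^i_t)$, stopped at $\tau_i$, is a bounded stochastic integral with respect to $B^i$ alone. These $N$ martingales are orthogonal, so
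\[ \E^\alpha|\la g,\nu-\bar\nu\ra|^2\le\sum_i\E^\alpha[\pi_i^2]\le N^{-c}\sum_i\E^\alpha[\pi_i]=N^{-c}. \]
Applying this to the Fourier basis gives $\E^\alpha\|\nu-\bar\nu\|^2_{H^{-d}}\le CN^{-c}$. Therefore
\[ \E^\alpha\la\Xi,\nu\ra\ge\E^\alpha\la\Xi,\bar\nu\ra-C_h\beta^{-1}N^{-c/2}=q\E^\alpha[A_1]+q-C_h\beta^{-1}N^{-c/2}. \]
The claim follows from this inequality, \eqref{StepOne}, \eqref{StepTwo} and \eqref{Errors}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}(i)]
The sequence $(A_k)$ is bounded, so iterating Proposition \ref{PropOneStep} gives
\[ \beta A_0\ge-2\eps-C\sqrt h-C_h\beta^{-1}N^{-c/2}. \]
The last term tends to zero because $1/\beta=O(\log N)$. By \eqref{Jensen}, $\frac1N\sum_iJ^i(\alpha)\ge\la\psi_0,\mu^N_0\ra+A_0$. Lemma \ref{LemmaOutsider} now yields $\limsup_N\Gap_N(\alpha^N)\le4\eps+C\sqrt h$. We let first $h$ and then $\eps$ tend to zero.
\end{proof}

\section{Cooperation below the threshold}\label{SecBelow}

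Theorem \ref{ThmMain}(ii) will follow from a folk theorem which is uniform up to the critical size of the population.

\begin{Theorem}\label{ThmFolk}
Assume $(H_f)$. Let $0<\kappa<\kappa^*$ and let $I$ be a compact subinterval of $(\lambda^-+\kappa,\lambda^+)$. There are $N_0$ and $\bar C$ with the following property. For every $N\ge N_0$, every $\beta\in(0,\kappa/\log N]$, every initial position and every $y\in I^N$, there is a subgame perfect equilibrium $\alpha$ such that $|\alpha^i|\le\bar C$ and $\beta J^i(\alpha)=y^i$ for all $i$.
\end{Theorem}

\begin{Remark}
The constant $\bar C$ does not depend on $N$ or $\beta$. The same profiles are thus equilibria when actions are restricted to a fixed, sufficiently large ball, in line with the compactness assumption of \cite{Ruda}. \qed
\end{Remark}

\subsection{Preliminary considerations}

We read \eqref{BSDE} forward in time and regard $\beta Y^i$ as a promise made to agent $i$. By Lemma \ref{LemmaBSDE}, it is enough to keep the promises bounded.

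\begin{Definition}
A scheme consists of a duration $T>0$ and functions $u^1,\dots,u^N\in\mathcal C^{1,2}_b([0,T]\times(\R^d)^N)$. Its controls, generator and rates are
\[ a^i:=\nabla_iu^i,\qquad\GG:=\partial_t+\sum_j\Big(\frac12\Delta_j+a^j\cdot\nabla_j\Big),\qquad r^i:=\GG u^i-\frac12|a^i|^2+f(x_i,\mu_x). \]
\end{Definition}

Given promises $y\in\R^N$ and any continuous path $X$, we define $Y$ on $[0,T]$ by the linear integral equation
\begin{equation}\label{Forward}
Y^i_t=\frac{y^i}\beta+u^i(t,X_t)-u^i(0,X_0)+\int_0^t\big(\beta Y^i_s-r^i(s,X_s)\big)ds.
\end{equation}
We call $\hat y:=\beta Y_T$ the \emph{new promises}. No stochastic integral is involved, and all the estimates on $\hat y$ below hold for every path.

\begin{Lemma}\label{LemmaSelfGeneration}
Fix $N$, $\beta$ and a bounded Borel set $\WW\subset\R^N$. Suppose that a scheme is assigned, in a Borel way, to each $y\in\WW$ and each position $x$, so that $\hat y\in\WW$ for every path starting from $x$. Suppose also that $T$, $1/T$, $u^i$, $\nabla u^i$ and $r^i$ are bounded uniformly in $(y,x)$. Then, for every initial position, each $y\in\WW$ is the vector of normalized gains of a subgame perfect equilibrium which only uses the controls of these schemes.
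\end{Lemma}

\begin{proof}
Run the scheme assigned to $(y,X_0)$, then the one assigned to $(\hat y,X_T)$, and so on. Along every path this defines bounded continuous processes $Y^i$, and strategies $\alpha^i$ given by the controls of the current scheme. By It\^o's formula, \eqref{Forward} implies \eqref{BSDE} with $Z^{ij}=\nabla_ju^i$. This remains true for the game restarted after any history, so Lemma \ref{LemmaBSDE} applies to all these games.
\end{proof}

\subsection{Three schemes}

A promise decreases when the agent receives a high running gain, and increases when she receives a low one. In the first scheme, almost all agents follow a nearly optimal McKean-Vlasov feedback. In the second, the population follows one agent so as to minimize her gain.

\begin{Lemma}\label{LemmaSchemes}
For every $\eps>0$ there are $\sigma\in(0,\frac12)$, $T>0$ and $C_0\ge1$ such that the following holds for $N$ large, $\beta$ small and $y\in[\lambda^-+\eps,\lambda^+-\eps]^N$.
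\begin{enumerate}
\item[(a)] \emph{(Cooperation.)} Let $E$ be a set of at most $\sigma N$ agents. Let $w$ be a probability vector which vanishes on $E$ and satisfies $\max_jw_j\le\sigma$. There is a scheme such that
\[ \hat y^i\le y^i-\beta\quad\text{for all }i\in E,\qquad\sum_jw_j(\hat y^j-y^j)\le-\beta. \]
\item[(b)] \emph{(Punishment.)} For every agent $i$ there is a scheme such that $\hat y^i\ge y^i+\beta$.
\end{enumerate}
These schemes have duration $T$ and satisfy $|a^j|\le C_0$ and $|\hat y^j-y^j|\le C_0\beta$ for all $j$.
\end{Lemma}

The schemes are written explicitly in Appendix \ref{Appendix}.

The third scheme is short. Some agents make a costly effort of no use to anybody, which raises their promises on average, and the others receive transfers depending on the outcome. Define
\[ \ell(z):=\log\Big(1+\frac12\sin z\Big),\qquad\Q(dz):=e^{\ell(z)}\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz. \]
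Then $\Q$ is a probability measure on $\R$. By Jensen's inequality, for $\theta\in(0,1)$,
\begin{equation}\label{Entropy}
H:=\int\ell\,d\Q>0,\qquad\rho:=\int e^{-\theta\ell}d\Q<1.
\end{equation}
The second inequality fails at $\theta=1$, and this determines the constant in the threshold.

\begin{Lemma}[Effort]\label{LemmaEffort}
Let $\tau,\beta\in(0,1]$ and $|y^i|\le\|f\|$ for all $i$. Let $F$ be a set of agents. For $j\in F$, let $S_j\in\mathcal C^\infty_b(\R)$ satisfy $\int S_j\,d\Q=0$, and suppose that $\sum_{j\in F}\|S_j\|\le\frac12$. For $i\notin F$, let $|v_i|\le1$. For every starting position there is a scheme of duration $\tau$, with $|a^i|\le\tau^{-1/2}$, such that
\[ \hat y^j=y^j+\beta\ell(z_j)+O(\beta\tau)\quad(j\in F),\qquad\hat y^i=y^i+v_iS+O(\beta\tau)\quad(i\notin F). \]
Here $z_j$ is the first coordinate of $(X^j_\tau-X^j_0)/\sqrt\tau$ and $S:=\sum_{j\in F}S_j(z_j)$. The implicit constants only depend on $\|f\|$.
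\end{Lemma}

\begin{proof}
For a function $g$ on $\R$, write $[g]_j(t,x):=\E\,g(z+\sqrt{1-t/\tau}\,Z)$, where $Z$ is a standard Gaussian variable and $z$ is the first coordinate of $(x_j-X^j_0)/\sqrt\tau$. This function solves the backward heat equation. Define
\[ u^j:=\log[e^\ell]_j\quad(j\in F),\qquad u^i:=\frac{v_i}\beta\sum_{j\in F}\frac{[e^\ell S_j]_j}{[e^\ell]_j}\quad(i\notin F). \]
For $j\in F$ we have $|a^j|\le\tau^{-1/2}$ and $\GG u^j=\frac12|a^j|^2$. For $i\notin F$ we have $a^i=0$ and $\GG u^i=0$. Thus $r^i=f(x_i,\mu_x)$ for all agents. All the $u^i$ vanish at $(0,X_0)$, and their terminal values are $\ell(z_j)$ and $v_iS/\beta$, respectively. Since $\beta|u^i|\le1$, Gronwall's lemma in \eqref{Forward} bounds $\beta Y^i_t$ in terms of $\|f\|$. The integral in \eqref{Forward} is therefore $O(\tau)$.
\end{proof}

\subsection{An invariant set of promises}

Let $\kappa$ and $I$ be as in Theorem \ref{ThmFolk}. Choose $\eps,\theta\in(0,1)$ such that, with $y_-:=\lambda^-+2\eps$ and $y_+:=\lambda^+-2\eps$,
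\begin{equation}\label{Levels}
I\subset[\,y_-+\eps+\kappa/\theta,\ y_+].
\end{equation}
Take $\sigma,C_0$ from Lemma \ref{LemmaSchemes} and $H,\rho$ from \eqref{Entropy}. Set $K:=2(C_0+1)/\sigma$ and $c_0:=e^{-C_0}/(8\eps)$, and fix $\delta>0$ such that
\begin{equation}\label{Delta}
64\,\delta\le1-\rho,\qquad4C_0(1+\sqrt K)\sqrt\delta\le1.
\end{equation}
We penalize low and high promises by the functions
\[ \phi(s):=\begin{cases}\delta+(y_--s)/\eps&\text{if }s\le y_-,\\ \delta\,e^{-\theta(s-y_-)/\beta}&\text{if }s>y_-,\end{cases}\qquad G(s):=\frac{\max(s-y_+,0)^2}{\eps^2}. \]
For $y\in\R^N$, define
\[ \Upsilon(y):=\max_iG(y^i)+\frac KN\sum_iG(y^i),\qquad\Psi(y):=\sum_i\phi(y^i)+\Upsilon(y),\qquad\WW:=\{\Psi\le1\}. \]
Then $\WW\subset[\lambda^-+\eps,\lambda^+-\eps]^N$. The inequality $\beta\log N\le\kappa$ and \eqref{Levels} imply
\begin{equation}\label{Key}
N\phi(s)\le e^{-\theta\eps/\beta}\qquad\text{for }s\ge\min I.
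\end{equation}
In particular $I^N\subset\WW$.

\begin{Proposition}\label{PropInvariance}
There is $\tau\in(0,1]$ such that the following holds for all large $N$ and all $\beta\le\kappa/\log N$. For every $y\in\WW$, one of the schemes of Lemma \ref{LemmaSchemes}, or a scheme of Lemma \ref{LemmaEffort} with duration $\tau$, gives $\hat y\in\WW$ along every path.
\end{Proposition}

\begin{proof}
We write $o(\beta)$ for quantities whose ratio to $\beta$ tends to zero as $N\to\infty$, uniformly in $\beta\le\kappa/\log N$, in $y\in\WW$ and in the path.

Call agent $i$ \emph{low} if $y^i\le y_-$, \emph{middle} if $y_-<y^i\le y_+$, and \emph{high} if $y^i>y_+$. These names always refer to the starting vector $y$. Let $\Sigma$ be the sum of $\phi(y^i)$ over the middle agents. We use three elementary facts.
\begin{itemize}
\item A middle agent has $\phi(y^i)<\delta$. A low agent has $\phi(y^i)\ge\delta$, so there are at most $1/\delta$ low agents.
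\item For small $\beta$, the function $\phi$ lies everywhere below its exponential branch. It lies below its affine branch wherever the latter is at least $\delta/4$. We may thus bound $\phi(\hat y^i)$ by the exponential branch for middle agents and, in all the cases below, by the affine branch for low agents.
\item All our schemes leave the high agents above $y_+-O(\beta)$. By \eqref{Key}, their contribution to $\sum_i\phi$ is $o(\beta)$, both before and after the scheme.
\end{itemize}

\textbf{1)} \emph{Effect of an effort scheme.} Let $F$ be a set of low or middle agents, and let $R:=\Psi(y)-\sum_{j\in F}\phi(y^j)$. For $j\in F$, define
\[ \phi_j:=\begin{cases}\phi(y^j)-\beta\ell/\eps&\text{if $j$ is low,}\\ \phi(y^j)\,e^{-\theta\ell}&\text{if $j$ is middle,}\end{cases}\qquad S_j:=\frac1R\Big(\phi_j-\int\phi_j\,d\Q\Big). \]
For $i\notin F$, take $v_i=\eps\phi(y^i)$ if $i$ is low, $v_i=\beta/\theta$ if $i$ is middle, and $v_i=-\frac12(y^i-y_+)$ if $i$ is high. Assume that $R>0$ and $\sum_j\|S_j\|\le\frac12$, and apply Lemma \ref{LemmaEffort}.

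Ignore for the moment the errors $O(\beta\tau)$. The term of an agent $j\in F$ becomes at most $\phi_j(z_j)$. The terms of the other low and middle agents are multiplied by at most $1-S$ and $e^{-S}$, respectively. For a high agent, $G(y^i)$ is multiplied by $(1-S/2)^2$, and for the other agents $G(\hat y^i)=O(\beta^2)$. As $|S|\le\frac12$, all three factors are at most $1-S+S^2$.

The errors $O(\beta\tau)$ add $O(\tau\Sigma)$ to the middle terms, and $O(\tau\beta)$ to the low terms and to $\Upsilon$. By the definition of $S$, we have $\sum_{j\in F}\phi_j(z_j)-RS=\sum_{j\in F}\int\phi_j\,d\Q$. We conclude that
\begin{equation}\label{EffortBound}
\Psi(\hat y)\le\sum_{j\in F}\int\phi_j\,d\Q+R+RS^2+C_2\tau(\Sigma+\beta)+o(\beta),
\end{equation}
where $C_2$ does not depend on $\tau$, $N$ or $\beta$. We now fix $\tau\in(0,1]$ such that
\begin{equation}\label{Tau}
2C_2\tau\le\frac14,\qquad C_2\tau(1+c_0^{-1})\le\frac{(1-\rho)\delta}4,\qquad C_2\tau(1+c_0)\le\frac H{2\eps}.
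\end{equation}

\textbf{2)} \emph{The cases settled by an effort scheme.} If $\Psi(y)\le\frac12$, take $F=\emptyset$. Then $S=0$, and \eqref{EffortBound} gives $\Psi(\hat y)\le1$. From now on we assume $\Psi(y)>\frac12$ and prove that $\Psi(\hat y)\le\Psi(y)$.

Suppose that $\Sigma\ge c_0\beta$. By adding middle agents one at a time, we find a set $F$ of them such that $s:=\sum_{j\in F}\phi(y^j)$ lies in $[\min(\Sigma,\delta),2\delta]$. In particular $s\ge\delta\Sigma$ and $R\ge\frac14$. Since $|e^{-\theta\ell}-\rho|\le2$, by \eqref{Delta} we have
\[ \sum_j\|S_j\|\le\frac{2s}R\le\frac12,\qquad RS^2\le\frac{4s^2}R\le32\,\delta s\le\frac{1-\rho}2\,s. \]
Moreover $\sum_j\int\phi_j\,d\Q=\rho s$. Thus \eqref{EffortBound} and \eqref{Tau} give
\[ \Psi(\hat y)\le\Psi(y)-\tfrac14(1-\rho)\delta c_0\beta+o(\beta). \]

In the remaining cases $\Sigma<c_0\beta$. Suppose that some low agent $j$ satisfies $\Psi(y)-\phi(y^j)\ge\delta$, and take $F=\{j\}$. Then $R\ge\delta$, $\|S_j\|=O(\beta)$ and $\int\phi_j\,d\Q=\phi(y^j)-\beta H/\eps$. Hence $\Psi(\hat y)\le\Psi(y)-\beta H/(2\eps)+o(\beta)$.

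Two cases are left, and we treat them with Lemma \ref{LemmaSchemes}. In both, the middle terms increase by at most
\begin{equation}\label{MiddleBound}
e^{C_0}\Sigma\le\frac\beta{8\eps}.
\end{equation}
Put $g_i:=G'(y^i)=\frac2\eps\sqrt{G(y^i)}\le\frac2\eps$ and $g^*:=\max_ig_i$. Since $G'$ is Lipschitz, $G(\hat y^i)\le G(y^i)+g_i(\hat y^i-y^i)+O(\beta^2)$.

\textbf{3)} \emph{Some low agent $j$ satisfies $\Psi(y)-\phi(y^j)<\delta$.} She is then the only low agent, and $\Upsilon(y)<\delta$. We use the punishment scheme against her, which decreases her term by at least $\beta/\eps$. By the Cauchy-Schwarz inequality and \eqref{Delta}, up to $o(\beta)$ the increase of $\Upsilon$ is at most
\[ C_0\beta\Big(g^*+\frac KN\sum_ig_i\Big)\le\frac{2C_0\beta}\eps(1+\sqrt K)\sqrt\delta\le\frac\beta{2\eps}. \]
In view of \eqref{MiddleBound}, $\Psi$ decreases.

\textbf{4)} \emph{There is no low agent.} Then $\Upsilon(y)\ge\frac14$. We use the cooperation scheme, where $E$ consists of the $\lfloor\sigma N\rfloor$ agents with the largest promises. If $\sum_{i\notin E}g_i\ge2/(\eps\sigma)$, we take $w$ proportional to $(g_i)_{i\notin E}$. Otherwise we take $w$ uniform outside $E$, and notice that $\frac\beta N\sum_{i\notin E}g_i=o(\beta)$. In both cases $\max_jw_j\le\sigma$, and
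\begin{equation}\label{AverageDown}
\frac KN\sum_i\big(G(\hat y^i)-G(y^i)\big)\le-\beta\,\frac KN\sum_ig_i+o(\beta).
\end{equation}
If all the promises outside $E$ are at most $\max_iy^i-(C_0+1)\beta$, the largest promise decreases by at least $\beta$. Then $\max_iG$ changes by at most $-\beta g^*+o(\beta)$.

Otherwise, at least $\sigma N$ agents satisfy $g_i\ge g^*-O(\beta)$, so that $\frac K{2N}\sum_ig_i\ge(C_0+1)g^*-O(\beta)$. In this case $\max_iG$ increases by at most $C_0\beta g^*+o(\beta)$, which is absorbed by one half of the right-hand side of \eqref{AverageDown}.

Since $g_i\ge\frac2\eps G(y^i)$, in either case
\[ \Upsilon(\hat y)-\Upsilon(y)\le-\beta\Big(g^*+\frac K{2N}\sum_ig_i\Big)+o(\beta)\le-\frac\beta\eps\Upsilon(y)+o(\beta)\le-\frac\beta{4\eps}+o(\beta). \]
By \eqref{MiddleBound}, $\Psi$ decreases again.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{ThmFolk}]
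Whenever agents have to be selected in the proof of Proposition \ref{PropInvariance}, we resolve ties by their indices. The choice of the scheme is then Borel. For fixed $N$ and $\beta$, the explicit formulas for the schemes give the uniform bounds required in Lemma \ref{LemmaSelfGeneration}. Since $I^N\subset\WW$, the theorem follows, with $\bar C=\max(C_0,\tau^{-1/2})$.
\end{proof}

To obtain equilibria without the mean-field game property, we use the fact that the outsider can imitate any large group of agents.

\begin{Lemma}\label{LemmaImitation}
Let $\beta_N\to0$, let the profiles $\alpha^N$ be bounded uniformly in $N$, and let $F_N$ be a set of at least $N/2$ agents. Then
\[ \liminf_N\,\beta_N\Big(O(\alpha^N)-\frac1{|F_N|}\sum_{i\in F_N}J^i(\alpha^N)\Big)\ge0. \]
\end{Lemma}

This lemma is proved in Appendix \ref{Appendix}.

\begin{proof}[Proof of Theorem \ref{ThmMain}(ii)]
Choose $\kappa$ with $\limsup_N\beta_N\log N<\kappa<\kappa^*$, and notice that $\beta_N\to0$. By Theorem \ref{ThmFolk}, each $s\in(\lambda^-+\kappa,\lambda^+)$ is, for large $N$, the common normalized gain of all the agents in a subgame perfect equilibrium. A diagonal argument gives equilibria whose common normalized gain tends to $\lambda^+$. By Proposition \ref{PropBounds}, $\beta_Nv_{\beta_N}(\mu^N_0)$ has the same limit.

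Next, fix $s'<s$ in $(\lambda^-+\kappa,\lambda^+)$. Apply Theorem \ref{ThmFolk} with $y^i=s$ for $i\le\lceil N/2\rceil$ and $y^i=s'$ otherwise. By Lemma \ref{LemmaImitation}, the resulting equilibria satisfy $\liminf_N\Gap_N\ge(s-s')/2$.
\end{proof}

\section{The monotone case}\label{SecMonotone}

We now assume the Lasry-Lions condition, written for a gain, and show that the mean-field game property identifies the limit.

\begin{Assumptions}[$\boldsymbol{H_{mon}}$]
The function $f$ is Lipschitz continuous and, for all $\mu,\mu'\in\PP$,
\[ \la f(\cdot,\mu)-f(\cdot,\mu'),\mu-\mu'\ra\le0. \]
\end{Assumptions}

Under $(H_{mon})$, the ergodic mean-field game has a unique solution \cite{LasryLions}. For our cost, it consists of a number $\bar\lambda$ and a probability density $\bar m=e^{2\bar\varphi}$, with $\bar\varphi\in\mathcal C^2(\T)$, such that
\begin{equation}\label{MFG}
\tfrac12\Delta\bar\varphi+\tfrac12|\nabla\bar\varphi|^2+f(\cdot,\bar m)=\bar\lambda.
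\end{equation}
For a process $\xi$, we write $\M[\xi]:=\beta\,\E^\alpha\int_0^{+\infty}e^{-\beta t}\xi_t\,dt$.

\begin{Corollary}\label{CorMonotone}
Assume $(H_{mon})$ and $\beta_N\to0$.
\begin{enumerate}
\item[(i)] If $\liminf_N\beta_N\log N>\kappa^*$, every sequence of Nash equilibria satisfies
\[ \M\Big[\frac1N\sum_i|\alpha^i-\nabla\bar\varphi(X^i)|^2\Big]\to0,\qquad\M[W_2(\mu^N,\bar m)]\to0,\qquad\frac1N\sum_i\beta_NJ^i\to\bar\lambda. \]
\item[(ii)] If $\limsup_N\beta_N\log N<\kappa^*$, the supremum of $\frac1N\sum_i\beta_NJ^i$ over all Nash equilibria tends to $\lambda^+$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Part (ii) follows from Theorem \ref{ThmMain}(ii) and Proposition \ref{PropBounds}.

For part (i), set $\eta_t:=\frac1N\sum_i|\alpha^i_t-\nabla\bar\varphi(X^i_t)|^2$ and $g_t:=f(\cdot,\mu^N_t)-f(\cdot,\bar m)$. By \eqref{MFG} and \eqref{Telescope}, applied to $\bar\varphi(X^i)$,
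\begin{equation}\label{AverageGain}
\frac1N\sum_i\beta J^i=\bar\lambda+\M[\la g,\mu^N\ra]-\frac12\M[\eta]+O(\beta).
\end{equation}
An outsider using the feedback $\nabla\bar\varphi$ is independent of $X$, and her law tends to $\bar m$ exponentially fast. Hence $\beta O(\alpha)\ge\bar\lambda+\M[\la g,\bar m\ra]-C\beta$. Subtracting \eqref{AverageGain} and using monotonicity, we get $\frac12\M[\eta]\le\Gap_N+C\beta$. By Theorem \ref{ThmMain}(i), $\M[\eta]\to0$.

Let $e_k,c_k$ be associated with $\bar m$ as in Lemma \ref{LemmaEigen}, and let $\xi^k_t=\la e_k,\mu^N_t\ra$. The drift of $(\xi^k_t)^2$ is $-2c_k(\xi^k_t)^2+O(\sqrt{\eta_t}+N^{-1})$. Thus \eqref{Telescope} gives $\M[(\xi^k)^2]\to0$ for every $k$. Applying Lemma \ref{LemmaEigen} to $W_2(\cdot,\bar m)-\eps$, for arbitrary $\eps>0$, we obtain $\M[W_2(\mu^N,\bar m)]\to0$. The convergence of the gains now follows from \eqref{AverageGain}.
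\end{proof}

\begin{Example}
Take $d=1$ and $f(x,\mu)=\int\cos(2\pi z)\,\mu(dz)$, so that the agents produce a public good by staying near the origin. Assumption $(H_{mon})$ holds. In the mean-field game nobody makes any effort: $\bar m$ is uniform and $\bar\lambda=0$. On the other hand, $\lambda^+=\Lambda(\cos2\pi\,\cdot)>0$ and $\lambda^-=-1$.

If $\beta_N\log N\to\kappa\in[0,+\infty)$, the best average normalized equilibrium gain tends to $\lambda^+$ when $\kappa<1+\lambda^+$. When $\kappa>1+\lambda^+$, the average normalized gain of every sequence of equilibria tends to $0$. The threshold is strictly larger than $\lambda^+-\bar\lambda$, which is the loss inflicted by a return to the mean-field game equilibrium. \qed
\end{Example}

\begin{Remark}
The quadratic cost enters both halves of the proof through its identity with relative entropy, in \eqref{Deviation} and in Lemma \ref{LemmaEffort}. We do not determine the threshold for other costs, or for dynamics depending on the law as in \cite{Ruda}. The case $\beta_N\log N\to\kappa^*$ also remains open. \qed
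\end{Remark}

\appendix
\section{Cooperation below the threshold: technical results}\label{Appendix}

\begin{Lemma}\label{LemmaEigen}
Let $m=e^{2\varphi}$ be a probability density with $\varphi\in\mathcal C^2(\T)$, and let $\LL=\frac12\Delta+\nabla\varphi\cdot\nabla$. Let $1,e_1,e_2,\dots$ be an orthonormal basis of $L^2(m)$ with $\LL e_k=-c_ke_k$, $c_k>0$. If $\Phi:\PP\to\R$ is continuous and $\Phi(m)<0$, there are $n$ and $K_1$ such that $\Phi(\mu)\le K_1\sum_{k\le n}\la e_k,\mu\ra^2$ for all $\mu$.
\end{Lemma}

\begin{proof}
The semigroup of $\LL$ is strongly continuous on $\mathcal C(\T)$, and at positive times it maps $L^2(m)$ boundedly into $\mathcal C(\T)$. The eigenfunctions thus span a dense subspace of $\mathcal C(\T)$. Hence $m$ is the only probability measure for which all the $\la e_k,\mu\ra$ vanish. The compact set $\{\Phi\ge0\}$ is then covered by finitely many of the open sets $\{\la e_k,\mu\ra\ne0\}$. For large $n$, the sum has a positive minimum on this set.
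\end{proof}

\begin{proof}[Proof of Lemma \ref{LemmaSchemes}]
We will construct time-independent functions $u^j$ such that $|u^j|$, $|a^j|$ and $|r^j|$ are bounded by a constant $C_1$ independent of $N$, and such that, at every point $x$,
\begin{align}
&r^i\ge\lambda^+-\eps/2\quad(i\in E),\qquad\sum_jw_jr^j\ge\lambda^+-\eps/2&&\text{in case (a)},\label{RateA}\\
&r^i\le\lambda^-+\eps/2&&\text{in case (b)}.\label{RateB}
\end{align}
This is sufficient. Indeed, take $T=4(2C_1+1)/\eps$. For $\beta\le1/T$, Gronwall's lemma in \eqref{Forward} gives $|Y^j_t-Y^j_0|\le C_0$ on $[0,T]$, for a suitable $C_0\ge\max(C_1,1)$. If also $C_0\beta\le\eps/4$, then $\beta Y^j_t$ stays in $[\lambda^-+\frac34\eps,\lambda^+-\frac34\eps]$. Under \eqref{RateA}, the relevant increments of $Y$ are at most $2C_1-T\eps/4=-1$. Under \eqref{RateB}, the increment of $Y^i$ is at least $1$.

Set $\eps':=\eps/8$.

\textbf{(a)} Choose $m=e^{2\varphi}\in\mathcal D$ with $\la f(\cdot,m),m\ra-\II(m)\ge\lambda^+-\eps'$. Choose a smooth $V$ with $f(\cdot,m)-2\eps'\le V\le f(\cdot,m)-\eps'$. Then
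\[ \Lambda(V)\ge\lambda_1:=\la V,m\ra-\II(m)\ge\lambda^+-3\eps'. \]
By Lemma \ref{LemmaEigen}, applied to $\Phi(\mu)=\max_z(V(z)-f(z,\mu))$, there are $n$ and $K_1$ such that
\begin{equation}\label{Restore}
f(z,\mu)+K_1\sum_{k\le n}\la e_k,\mu\ra^2\ge V(z)\qquad\text{for all }z,\mu.
\end{equation}
Let $V_1:=\frac12\Delta\varphi+\frac12|\nabla\varphi|^2+V$. Integration by parts gives $\la V_1,m\ra=\lambda_1$, so the equation $\LL\chi=\lambda_1-V_1$ has a smooth solution $\chi$. Define
\[ U(x):=-K_1\sum_{k\le n}\frac{\la e_k,\mu_x\ra^2}{2c_k},\qquad u^i(x):=\begin{cases}\psi_V(x_i)+U(x)&\text{if }i\in E,\\ \varphi(x_i)+\sum_jw_j\chi(x_j)+U(x)&\text{if }i\notin E.\end{cases} \]
Write $\sigma':=\sigma+1/N$. The implicit constants below do not depend on $\sigma$, $N$, $E$ or $w$. The controls are
\[ a^i=\nabla\psi_V(x_i)+O(1/N)\quad(i\in E),\qquad a^i=\nabla\varphi(x_i)+O(\sigma')\quad(i\notin E). \]
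Since $|E|\le\sigma N$, it follows that $\GG\la e_k,\mu_x\ra=-c_k\la e_k,\mu_x\ra+O(\sigma')$. Therefore
\[ \GG U=K_1\sum_{k\le n}\la e_k,\mu_x\ra^2+O(\sigma'). \]
Using \eqref{Restore} and \eqref{Eigen}, we find
\[ r^i\ge\Lambda(V)-O(\sigma')\quad(i\in E),\qquad r^i\ge V_1(x_i)+\sum_jw_j\LL\chi(x_j)-O(\sigma')\quad(i\notin E). \]
By the equation for $\chi$, the second inequality yields $\sum_iw_ir^i\ge\lambda_1-O(\sigma')$. We obtain \eqref{RateA} by fixing $\sigma$ small and taking $N$ large. The same formulas show that $u^j$, $a^j$ and $r^j$ are bounded independently of $N$.

\textbf{(b)} We first construct a target measure which depends smoothly on the position $z$ of the punished agent. Partition $\T$ into small cubes. By the uniform continuity of $f$, for $n$ large we can choose for each cube an empirical measure $\nu$ of $n$ points such that $f(\cdot,\nu)\le f^-+\eps'$ on that cube. Lift these points to $\R^d$ and interpolate them near the boundaries of the cubes by a partition of unity. We obtain smooth maps $b_1,\dots,b_n:\T\to\R^d$ such that, with $\nu_z:=\frac1n\sum_l\delta_{b_l(z)}$,
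\[ f(z,\nu_z)\le f^-(z)+\eps' \]
outside a set whose Lebesgue measure is as small as we wish.

For potentials bounded by $\|f\|$, the supremum defining $\Lambda$ can be restricted to densities with $\II(m)\le2\|f\|$. These are uniformly integrable by the Sobolev inequality. We may thus arrange that the potential $z\mapsto f(z,\nu_z)$ has principal eigenvalue at most $\lambda^-+2\eps'$. Choose a smooth $V$, strictly larger than this potential, with $\Lambda(V)\le\lambda^-+3\eps'$. By compactness there is $K_2>0$ such that
\begin{equation}\label{Target}
f(z,\mu)\le V(z)+K_2W_2(\mu,\nu_z)^2\qquad\text{for all }z,\mu.
\end{equation}

Give each agent $j\ne i$ the label $l(j)\in\{1,\dots,n\}$ congruent to $j$ modulo $n$. Let $z_{j1},\dots,z_{jd}$ be the coordinates of $x_j-b_{l(j)}(x_i)$. The distance from $s\in\R$ to $\mathbb Z$ is at most $|\sin\pi s|$, so
\begin{equation}\label{Coupling}
W_2(\mu_x,\nu_{x_i})^2\le\frac1N\sum_{j\ne i}\sum_k\sin^2(\pi z_{jk})+O(1/N).
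\end{equation}
For $M\ge1$, define $\eta(s):=(\cos^2\pi s+M^{-2})^{1/2}$ and $\varrho:=1/(M\eta)\in(0,1]$. Then
\[ (\eta')^2=\pi^2(1-\varrho^2)\sin^2\pi s,\qquad\eta''=\pi^2M\varrho^3\sin^2\pi s-\pi^2\frac{\cos^2\pi s}\eta. \]
Since $1-\varrho^2+\frac12\varrho^3\ge\frac12$ on $[0,1]$, we deduce that
\begin{equation}\label{Eta}
|\eta'|\le\pi,\qquad\eta''\ge-\pi^2,\qquad(\eta')^2+\frac{\eta''}{2M}\ge\sin^2\pi s-\frac{\pi^2}{2M}.
\end{equation}
The scheme is
\[ u^j:=M\sum_k\eta(z_{jk})\quad(j\ne i),\qquad u^i:=\psi_V(x_i)-\frac{K_2}{MN}\sum_{j\ne i}\sum_k\eta(z_{jk}). \]
In the next estimates $C$ does not depend on $M$ or $N$. The first two bounds in \eqref{Eta} give $|a^i-\nabla\psi_V(x_i)|\le C/M$ and $\Delta_iu^i\le\Delta\psi_V(x_i)+C/M$. Hence, by \eqref{Eigen},
\begin{align*}
r^i&=\frac12\Delta_iu^i+\frac12|a^i|^2+\sum_{j\ne i}\Big(\frac12\Delta_ju^i+a^j\cdot\nabla_ju^i\Big)+f(x_i,\mu_x)\\
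&\le\Lambda(V)-V(x_i)+f(x_i,\mu_x)-\frac{K_2}N\sum_{j\ne i}\sum_k\Big((\eta')^2+\frac{\eta''}{2M}\Big)(z_{jk})+\frac CM.
\end{align*}
By \eqref{Target}, \eqref{Coupling} and \eqref{Eta}, this is at most $\Lambda(V)+C/M+C/N$. We obtain \eqref{RateB} by fixing $M$ large and taking $N$ large. Finally, each $u^j$ with $j\ne i$ depends on two positions only, and $u^i$ is an average of such functions. Thus all the $u^j$, $a^j$ and $r^j$ are bounded independently of $N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemmaImitation}]
Write $F=F_N$ and let $\bar C$ bound the profiles. Fix $s>0$ and define
\[ m_t:=\frac1{|F|}\sum_{i\in F}p_s(\cdot-X^i_t),\qquad b_t:=\frac1{|F|\,m_t}\sum_{i\in F}\alpha^i_t\,p_s(\cdot-X^i_t). \]
The field $b_t$ is bounded by $\bar C$ and has bounded derivatives of every order. By Jensen's inequality, $\la|b_t|^2,m_t\ra\le\frac1{|F|}\sum_{i\in F}|\alpha^i_t|^2$. By It\^o's formula,
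\[ dm_t=\Big(\frac12\Delta m_t-\operatorname{div}(m_tb_t)\Big)dt+dM_t, \]
where the martingale $M(z)$ satisfies $d\la M(z)\ra_t\le C_sN^{-1}dt$ for every $z$.

Let the outsider use no control on $[0,1]$ and the feedback $b_t$ afterwards. For $t\ge1$, her conditional law given $X$ has a smooth positive density $\nu_t$. It is $\FF_t$-measurable and solves the equation for $m_t$ without the martingale term. We apply It\^o's formula to $H_t:=\int\nu_t\log(\nu_t/m_t)$. The terms containing $b_t$ cancel, and we get
\[ \frac d{dt}\E[H_t]\le-\frac12\E\int\nu_t\Big|\nabla\log\frac{\nu_t}{m_t}\Big|^2+\frac{C_s}N\le-c_s\E[H_t]+\frac{C_s}N,\qquad c_s>0. \]
The second step is the logarithmic Sobolev inequality for $m_t$. It holds with a constant depending only on $s$ and $d$, because $m_t$ lies between $\min p_s$ and $\max p_s$ (Holley-Stroock perturbation lemma, see \cite{BGL}).

Since $H_1\le C_s$, Pinsker's inequality gives $\beta\E\int_1^{+\infty}e^{-\beta t}\|\nu_t-m_t\|_{L^1}dt\to0$ as $N\to\infty$. For $t\ge1$, the conditional running gain of the outsider satisfies
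\[ \Big\la f(\cdot,\mu^N_t)-\frac12|b_t|^2,\nu_t\Big\ra\ge\frac1{|F|}\sum_{i\in F}\Big(f^i_t-\frac12|\alpha^i_t|^2\Big)-\|P_sf-f\|-C\|\nu_t-m_t\|_{L^1}. \]
The interval $[0,1]$ contributes $O(\beta)$ to the normalized gains. We integrate in time, let $N\to\infty$, and then let $s\to0$.
\end{proof}

\end{document}
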